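# A Geometric Characterisation of Regret in Kernelised Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernelised contextual bandits in which each round offers up to $N$ actions from an arbitrary set of contexts, and $N$ may be exponentially large. The known general upper and lower bounds on the regret then differ by a polynomial factor. We identify the quantity that determines where a given context set falls between them. For each $p$, consider the dimension needed to cover the contexts, in the reproducing kernel Hilbert space (RKHS), by $2^p$ thin parallel tubes. The *effective area* $D$ is the sum of these dimensions over $p<\log_2N$. Two results hold for every kernel and every $N$, up to an additive $\sqrt T$ and factors polynomial in $\log T$ and $\log\log N$. First, the optimal Bayesian regret, in the worst case over Gaussian priors dominated by the kernel, is $\sqrt{TD}$ at every horizon $T$, and Thompson sampling attains it. Second, for rewards of bounded RKHS norm, regret $\sqrt{T\bar D}$ is achievable at all horizons if and only if $D$ is at most $\bar D$. One algorithm, which does not know the context set, achieves every such bound.

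## 1 Introduction

A learner that chooses among very many actions must generalise from the features, or *contexts*, that describe them. The number of actions is often exponential in the length of their description. An advertisement is assembled from several components, a page from several articles, and the admissible combinations change from one user to the next.

Valko, Korda, Munos, Flaounas, and Cristianini (2013) model the expected reward as a linear function of the context's image in an RKHS. With $N$ actions per round, their algorithm SupKernelUCB has regret of order $\sqrt{T\tilde d\log N}$, up to logarithms of $T$. Here $\tilde d$ is an effective dimension, controlled by the maximum information gain $\gamma_T$. Confidence ellipsoids give $\gamma_T\sqrt T$ for any $N$. Recently Ma and Scarlett (2026) proved a lower bound of order $\sqrt{T\gamma_T}$ for general kernels. For exponentially large action sets, these bounds can be a factor $\sqrt{\gamma_T}$ apart.

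The usual parameters cannot close this gap. Compare the quadratic kernel on the sphere of $\mathbb R^m$ with a linear model that has $m^2$ item indicators and $m$ shared features. Both have dimension of order $m^2$. Up to logarithms, they also have the same information gain and the same metric entropy. Yet we will see that, for $N=2^m$, their minimax regrets are $m^{3/2}\sqrt T$ and $m\sqrt T$ respectively.

Our main contribution is a geometric quantity that accounts for such differences on every context set. Let $\tilde d_p$ be the effective dimension that remains when each context may be given a label of $p$ bits. The effective area $D$ is the area under the curve $p\mapsto\tilde d_p$ up to $p=\log_2N$. The bound for SupKernelUCB corresponds to the rectangle enclosing this curve. We show that regret of order $\sqrt{TD}$ is achievable. The harder part is the converse: from an arbitrary context set we construct i.i.d. decision sets on which no adaptive learner does substantially better.

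Like the effective dimension, $D=D(n)$ depends on a resolution parameter $n$. For Gaussian priors our bounds match at every horizon (Table 1). For rewards of bounded norm, the lower bound uses a coarser resolution. This still determines the best coefficient of $\sqrt T$ whenever $\sqrt T$ regret is possible up to logarithms, which includes every finite-dimensional feature set. When $D(n)$ grows polynomially in $n$, the two frequentist bounds do not meet, and each is attained in some cases (Remark 3).

Section 2 gives the model and related work, and Section 3 the algorithms. Section 4 defines the effective area, proves the bounds and computes examples.

| | **Lower bound** | **Upper bound** |
|---|---|---|
| earlier work, bounded norm | $\sqrt{T\gamma_T}$, with all actions available | $\sqrt{T\gamma_T\min\{\log N,\gamma_T\}}$ |
| **this paper**, Gaussian priors | $\sqrt{TD(T)}$ | $\sqrt{TD(T)}$ |
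| **this paper**, bounded norm | $\sqrt{TD(n)}$ if $nD(n)\lceil\log_2N\rceil\le T$ | $\sqrt{TD(T)}$ |

Table 1: Regret for general kernels, up to powers of $\log T$ and $\log\log N$ and an additive $\sqrt T$.

## 2 Background

### 2.1 Basic Model

Let $k$ be a kernel with $k(x,x)\le1$ and RKHS $\mathcal H$. We identify a context with its feature vector. The context set $\mathcal X$ is then an arbitrary non-empty subset of the unit ball $\mathbb B$ of $\mathcal H$, and $k(x,x')=x^\intercal x'$.

In round $t\le T$ the learner sees a decision set $A_t\subseteq\mathcal X$ with $1\le|A_t|\le N$. It chooses $x_t\in A_t$ and observes $r_t=f(x_t)+\varepsilon_t$. The regret is

$$R(T):=\sum_{t=1}^T\Big(\max_{x\in A_t}f(x)-f(x_t)\Big).$$

In the *frequentist* setting, $f(x)=x^\intercal\theta^*$ with $\|\theta^*\|\le B$ for a known $B\ge1$. We assume $|f|\le1$ on $\mathcal X$, which is automatic for $B=1$. The decision sets are arbitrary but fixed in advance. The noise is drawn afresh from a centred 1-sub-Gaussian distribution that may depend on $t$ and $x_t$. We write $R^*(T)$ for the minimax expected regret with $B=1$ and standard normal noise.

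In the *Bayesian* setting, the noise is standard normal and $f$ is a centred Gaussian process with known covariance $x^\intercal\Lambda x'$, where $0\preceq\Lambda\preceq I$. We call these priors *dominated by $k$*. They are the Gaussian counterpart of the unit ball, since $\|\theta^*\|\le1$ means $\theta^*\theta^{*\intercal}\preceq I$. Decision sets may depend on past observations. A *Gaussian instance* is such a prior together with i.i.d. decision sets, independent of $f$, whose distribution the learner knows.

Throughout, $T,N\ge2$ and

$$P:=\lceil\log_2N\rceil,\qquad L:=\ln(eBTP),$$

with $B=1$ unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$, so they never hide a power of $\log N$. We write $\|x\|_\Sigma^2=x^\intercal\Sigma x$, and $\Pi_F$ for the orthogonal projection onto $F$.

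### 2.2 Gaussian Inequalities

We use three standard facts; see Vershynin (2018, Chapters 5, 7 and 8).

**(G1)** If $Z_1,\dots,Z_K$ are centred normal with variances at most 1, then $\mathbb E\max_iZ_i\le\sqrt{2\ln K}$ and $\mathbb E\max_iZ_i^2\le4\ln(\sqrt2K)$.

**(G2)** (Sudakov.) If $r$ centred, jointly Gaussian variables have pairwise $L^2$ distances at least $\sigma$, their expected maximum is at least $c_0\sigma\sqrt{\ln r}$. Here $c_0>0$ is an absolute constant.

**(G3)** (Gaussian concentration and Talagrand's comparison.) For a finite $U\subset\mathcal H$ and a linear functional $g$, let $|g|=\max_{u\in U}|g(u)|$. Let $\xi$ be a centred Gaussian linear functional with covariance $\Sigma$, and let $\sigma=\max_{u\in U}\|u\|_\Sigma$. Then $\operatorname{Var}|\xi|\le\sigma^2$. Moreover, suppose a random linear functional $g$ satisfies $\mathbb Ee^{g(u)}\le e^{\|u\|_\Sigma^2/2}$ for all $u\in\mathcal H$. Then, with probability at least $1-\delta$,

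$$|g|\le C\big(\mathbb E|\xi|+\sigma\sqrt{\ln(2/\delta)}\big).$$

### 2.3 Related Work

The closest upper bound is that of Valko et al. (2013), who kernelise the algorithms of Auer (2002) and Chu, Li, Reyzin, and Schapire (2011). Bounds free of $N$ are due to Srinivas, Krause, Kakade, and Seeger (2010), Abbasi-Yadkori, Pál, and Szepesvári (2011) and Chowdhury and Gopalan (2017). In the Bayesian setting, Krause and Ong (2011) and Russo and Van Roy (2014) obtain regret of order $\sqrt{T\gamma_T\log N}$.

Lower bounds that capture the cost of many actions are known for particular geometries. These include hard subsets of the Euclidean ball (Dani, Hayes, & Kakade, 2008; Li, Wang, & Zhou, 2019), $\ell_p$ balls (Banerjee & Gopalan, 2023) and ellipsoids (Zhang, Hadiji, & Combes, 2025). Ma and Scarlett (2026) extend the kernel-specific bounds of Scarlett, Bogunovic, and Cevher (2017) to $\Omega(\sqrt{T\gamma_T/\log T})$ for all non-constant continuous kernels on compact domains. Like them, we build hard instances from regularised D-optimal designs, which Camilleri, Katz-Samuels, and Jamieson (2021) used for upper bounds.

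For a fixed action set, Katz-Samuels, Jain, Karnin, and Jamieson (2020) and Wagenmaker, Katz-Samuels, and Jamieson (2021) replace union bounds by Gaussian widths. We borrow their normalisation of errors by estimated gaps. Maiti, Xu, and Jamieson (2026) show that a Gaussian width governs non-adaptive best-arm identification, and that adaptive learners can beat it polynomially. Our lower bound must rule out this kind of gain.

Our upper bound builds on the information-ratio method of Russo and Van Roy (2016), and on its quantised and chained forms (Dong & Van Roy, 2018; Gouverneur, Rodríguez-Gálvez, Oechtering, & Skoglund, 2024). We combine it with chaining along nested partitions, as in Asadi, Abbe, and Verdú (2018). The additional idea is to charge each link of the chain to a different subspace.

Jin (2026) studies adaptively chosen decision sets in the frequentist linear model, where the rates differ. Our frequentist upper bound does not cover that setting.

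## 3 Kernelised Sampling

Let $\gamma=B^{-2}$. For a set $\Psi$ of past rounds, define

$$\Sigma=\Big(\gamma I+\sum_{\tau\in\Psi}x_\tau x_\tau^\intercal\Big)^{-1},\qquad \hat\mu(x)=x^\intercal\Sigma\sum_{\tau\in\Psi}x_\tau r_\tau .$$

Both can be computed from the kernel. With $K_\Psi$ the kernel matrix, $k_x=(k(x,x_\tau))_{\tau\in\Psi}$ and $y=(r_\tau)_{\tau\in\Psi}$,

$$\hat\mu(x)=k_x^\intercal(K_\Psi+\gamma I)^{-1}y,\qquad x^\intercal\Sigma x'=\gamma^{-1}\big(k(x,x')-k_x^\intercal(K_\Psi+\gamma I)^{-1}k_{x'}\big).$$

In the Bayesian setting we use ordinary *Thompson sampling*, which draws a function from the posterior and plays its maximiser in $A_t$.

In the frequentist setting we split the data into levels, following Auer (2002). Level $s$ has its own set $\Psi^{(s)}$, with estimates $\hat\mu^{(s)}$ and $\Sigma^{(s)}$, and we set $\hat\mu^{(0)}=0$. Each level perturbs the estimate of the preceding level using its own covariance. It explores when the perturbation raises the maximum noticeably. Algorithm 1 uses neither $\mathcal X$ nor $N$.

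---

**Algorithm 1** SupKernelTS

**Input and initialisation:** $T$, $B$ and the kernel. Set $S=\lceil\frac12\log_2T\rceil$, $M=\lceil12\ln T\rceil$, $\alpha_s=2^{1-s}$, and $\eta=C_1\sqrt{\ln T}$ for a large absolute constant $C_1$. All sets $\Psi^{(s)}$ start empty.

**In each round $t$:**

1. For $s=1,\dots,S$, repeat the following $M$ times:
   - Draw a centred Gaussian functional $\xi$ with covariance $\Sigma^{(s)}$.
   - Let $x$ maximise $\hat\mu^{(s-1)}+\eta\xi$ over $A_t$.
   - If $\hat\mu^{(s-1)}(x)+\eta\xi(x)>\max_{A_t}\hat\mu^{(s-1)}+\alpha_s$, play $x$, add $t$ to $\Psi^{(s)}$ and end the round.
2. If no action has been played, play a maximiser of $\hat\mu^{(S)}$ and discard the reward.

---

## 4 Analysis

A *tube* with direction $V$ and radius $\epsilon$ is a set $z+V+\epsilon\mathbb B$, where $z\in\mathcal H$ and $V$ is a subspace. Let $d_p(\epsilon)$ be the least dimension of a subspace $V$ such that $2^p$ tubes with the common direction $V$ and radius $\epsilon$ cover $\mathcal X$. Define

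$$\tilde d_p(n):=\inf_{\epsilon>0}\big\{d_p(\epsilon)+n\epsilon^2\big\},\qquad D(n):=1+\sum_{p=0}^{P-1}\tilde d_p(n).$$

We call $D(n)$ the *effective area*. The following properties are immediate.

- $\tilde d_p(n)\le n$, and $\tilde d_p(n)$ is non-increasing in $p$.
- $D$ is non-decreasing, and $D(an)\ge aD(n)$ for $0<a\le1$.
- Passing to a subset of $\mathcal X$, or applying a linear contraction, cannot increase $D$.
- Multiplying $\mathcal X$ by $\lambda$ has the same effect as replacing $n$ by $\lambda^2n$.

**Theorem 1** *In the Bayesian setting, for every $\mathcal X$, $N$ and $T$:*

*(a) Thompson sampling satisfies $\mathbb ER(T)\le CL\sqrt{TD(T)}$ for every prior dominated by $k$.*

*(b) There is a Gaussian instance on which every learner satisfies*

$$\mathbb ER(T)\ge cL^{-7}\sqrt{TD(T)}-\sqrt T .$$

**Theorem 2** *In the frequentist setting, for every $\mathcal X$, $N$ and $T$:*

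*(a) For every $B\ge1$, SupKernelTS satisfies $\mathbb ER(T)\le CL^3\sqrt{TD(B^2T)}$.*

*(b) For every $n>0$ with $nPD(n)\le T$,*

$$R^*(T)\ge cL^{-7}\sqrt{TD(n)}-\sqrt T .$$

**Corollary 1** *Fix $\mathcal X$ and $N$, and let $\bar D\ge1$ and $a\ge0$. Suppose that $R^*(T)\le L^a\sqrt{T\bar D}$ for all $T$. Then $D(n)\le C_a\bar D\ln^{2a+14}(enP)$ for all $n\ge1$, where $C_a$ depends only on $a$. Consequently, for all $T$ and $B$, SupKernelTS has expected regret at most $C_aL^{a+10}\sqrt{T\bar D}$.*

**Proof.** We have $D(n)\le2nP$, so Theorem 2(b) applies with $T=\lceil2n^2P^2\rceil$. At this horizon $L\le3\ln(enP)$, which gives the bound on $D(n)$. Now apply Theorem 2(a). ∎

**Remark 1** *Together with Theorem 2(a), this says that $\mathcal X$ admits regret $\tilde O(\sqrt{T\bar D})$ at all horizons exactly when $D=\tilde O(\bar D)$. The hidden constants do not depend on $\mathcal X$, $N$ or $\bar D$. Theorem 2(a) is also a data-dependent bound, since we may take $\mathcal X=\bigcup_tA_t$.*

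**Remark 2** *The prior in Theorem 1(b) is dominated by $k$ but need not have covariance $k$. Proposition 1 gives a lower bound for covariance exactly $k$.*

**Remark 3** *The two resolutions in Theorem 2 cannot be made equal in general. Let $\mathcal X$ consist of $T$ orthonormal vectors, so that $D(n)=\tilde\Theta(n)$ for $1\le n\le T$ and $2\le N\le T$. For $N=2$, part (b) gives $\tilde\Omega(T^{3/4})$. This rate is attained by inverse-gap weighting with online gradient descent (Abe & Long, 1999; Foster & Rakhlin, 2020). For $N=T$, a single unknown good action forces regret $\Omega(T)$, which matches part (a).*

### 4.1 Upper Bounds

The first step replaces the usual bound on the sum of confidence widths. It bounds how well the played actions can correlate with Gaussian perturbations.

**Lemma 1** *Let $A_t$ and $\Sigma_t$ be determined by the past before round $t$. Given this past, let each of $\xi_{t,1},\dots,\xi_{t,M}$ be a centred Gaussian linear functional with covariance $\Sigma_t$. Let $i_t\in\{1,\dots,M\}$ and $X_t\in A_t\cup\{0\}$ depend arbitrarily on these functionals. Suppose that $\Sigma_1=\gamma^{-1}I$ and*

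$$\|X_t\|_{\Sigma_t}\le1,\qquad \Sigma_t^{-1}+X_tX_t^\intercal\preceq\Sigma_{t+1}^{-1}\preceq(\gamma+T)I .$$

*Then*

$$\mathbb E\sum_{t=1}^T\xi_{t,i_t}(X_t)\le CL\sqrt{\ln(2M)\,T\,D(B^2T)} .$$

**Proof.** Put $n=T/\gamma$ and $J=\lfloor\log_2P\rfloor+1$. For $j=1,\dots,J$ let $p_j=2^{j-1}-1$, which is less than $P$. Choose a cover of $\mathcal X$ by $2^{p_j}$ tubes with direction $V_j$ and radius $\epsilon_j$, such that

$$\delta_j:=\dim V_j+n\epsilon_j^2\le\tilde d_{p_j}(n)+4^{-j}.$$

In each cover, assign every context to one tube containing it. The first cover is a single tube $z+V_1+\epsilon_1\mathbb B$. Set $V_0=V_1+\mathbb Rz$, $\epsilon_0=\epsilon_1$ and $\delta_0=\delta_1+1$. Since $\tilde d_p$ is non-increasing in $p$,

$$\sum_{j=0}^J2^j\delta_j\le CD(n).\qquad(1)$$

Fix a round, condition on the past and drop the index $t$. For $0\le j<J$, let $\mathcal G_j$ be generated by $i$, the event $\{X=0\}$, and the tubes assigned to $X$ in covers $1,\dots,j+1$. Let $\mathcal G_J$ be generated by $(i,X)$. Each $\mathcal G_j$ has at most $2M\cdot2^{2^{j+1}}$ atoms. Write $X=\sum_{j=0}^JY_j$, where

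$$Y_0=\mathbb E[X\mid\mathcal G_0],\qquad Y_j=\mathbb E[X\mid\mathcal G_j]-\mathbb E[X\mid\mathcal G_{j-1}].$$

The pair $(i,Y_j)$ is constant on the atoms of $\mathcal G_j$. Hence $\xi_i(Y_j)$ is at most $\|Y_j\|_\Sigma$ times a maximum of standard normal variables, one for each atom. Cauchy-Schwarz and (G1) give

$$\mathbb E\,\xi_i(Y_j)\le C\sqrt{2^j\ln(2M)\,\mathbb E\|Y_j\|_\Sigma^2}.\qquad(2)$$

We claim that $\mathbb E\operatorname{dist}(Y_j,V_j)^2\le\epsilon_j^2$. For $j=0$ this follows from $\operatorname{dist}(X,V_0)\le\epsilon_0$ and convexity. For $j\ge1$, the vector $\Pi_{V_j^\perp}X$ stays in one ball of radius $\epsilon_j$ on each atom of $\mathcal G_{j-1}$. Its conditional variance is therefore at most $\epsilon_j^2$, which proves the claim.

Let $\mathsf P_j$ be the projection onto $V_j$ that is orthogonal for the inner product defined by $\Sigma$. Since $\Sigma\preceq\gamma^{-1}I$, we have $\|Y_j-\mathsf P_jY_j\|_\Sigma^2\le\operatorname{dist}(Y_j,V_j)^2/\gamma$. Also, $\mathsf P_jY_j$ is one term of an orthogonal martingale decomposition of $\mathsf P_jX$. Therefore

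$$\mathbb E\|Y_j\|_\Sigma^2\le\mathbb E\|\mathsf P_jX\|_\Sigma^2+\epsilon_j^2/\gamma.\qquad(3)$$

Now restore the index $t$, and let the columns of $V$ be an orthonormal basis of $V_j$. The Sherman-Morrison formula and the matrix determinant lemma give

$$\frac{\det(V^\intercal\Sigma_{t+1}V)}{\det(V^\intercal\Sigma_tV)}\le1-\frac{\|\mathsf P_{j,t}X_t\|_{\Sigma_t}^2}{1+\|X_t\|_{\Sigma_t}^2}\le\exp\Big(-\tfrac12\|\mathsf P_{j,t}X_t\|_{\Sigma_t}^2\Big).$$

The determinant starts at $\gamma^{-\dim V_j}$ and never falls below $(\gamma+T)^{-\dim V_j}$. Thus $\sum_t\|\mathsf P_{j,t}X_t\|_{\Sigma_t}^2\le2\dim V_j\ln(1+n)$. With (3), this gives $\sum_t\mathbb E\|Y_{j,t}\|_{\Sigma_t}^2\le CL\delta_j$.

Summing (2) over $t$ and using Cauchy-Schwarz, link $j$ contributes at most $C\sqrt{2^j\delta_jTL\ln(2M)}$. Sum over $j$, using Cauchy-Schwarz, (1) and $J+1\le CL$. ∎

**Proof of Theorem 1(a).** Replacing $x$ by $\Lambda^{1/2}x$ does not increase $D$, so we may assume $\Lambda=I$. The posterior then has some mean $\hat\mu_t$ and covariance $\Sigma_t=(I+\sum_{\tau<t}x_\tau x_\tau^\intercal)^{-1}$. The sample $\hat\mu_t+\xi_t$ has the same conditional distribution as $f$, so

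$$\mathbb E\max_{A_t}f=\mathbb E[\hat\mu_t(x_t)+\xi_t(x_t)].$$

Since $\mathbb Ef(x_t)=\mathbb E\hat\mu_t(x_t)$, the expected regret equals $\mathbb E\sum_t\xi_t(x_t)$. Apply Lemma 1 with $M=1$. ∎

The second step gives a similar inequality for SupKernelTS. In a given round, let $\Delta(x)=\max_{A_t}f-f(x)$ and $\hat\Delta^{(s)}(x)=\max_{A_t}\hat\mu^{(s)}-\hat\mu^{(s)}(x)$. The round *passes* level $s$ if it reaches that level and none of the $M$ draws there leads to a play.

**Lemma 2** *With probability at least $1-2S/T^2$, whenever a round passes level $s$,*

$$|\hat\Delta^{(s)}(x)-\Delta(x)|\le\tfrac12\Delta(x)+\alpha_s\quad\text{for all }x\in A_t.\qquad(4)$$

**Proof.** For each pair $(t,s)$, define the seminorm

$$|g|=\max_{x\in A_t}\frac{|g(x)|}{\hat\Delta^{(s-1)}(x)+\alpha_s}.$$

Call the pair *ready* if a draw $\xi$ with covariance $\Sigma^{(s)}$ satisfies $|\xi|\le1/\eta$ with probability at least $1/2$. If $|\xi|>1/\eta$, then one of $\xi$ and $-\xi$ leads to a play. So a pair that is not ready is passed with probability at most $(3/4)^M\le T^{-3}$.

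For ready pairs we use independence between levels. Generate in advance an independent noise variable for every round, level and action, as well as all the random seeds of the algorithm. The decisions at level $s$ use $\Sigma^{(s)}$ and estimates from lower levels, but no reward from level $s$ or above. By induction, the seeds and the noise of the levels below $s$ determine the rounds and actions in $\Psi^{(s)}$, the seminorm, and readiness. Conditionally on them, the noise variables in $\Psi^{(s)}$ are independent and 1-sub-Gaussian.

Write $\Sigma=\Sigma^{(s)}$. Then

$$\hat\mu^{(s)}(x)-f(x)=x^\intercal\Sigma\sum_{\tau\in\Psi^{(s)}}x_\tau\varepsilon_\tau-\gamma x^\intercal\Sigma\theta^* .$$

The first term is sub-Gaussian with variance proxy at most $\|x\|_\Sigma^2$. The second is at most $\sqrt\gamma B\|x\|_\Sigma=\|x\|_\Sigma$ in absolute value.

Let $\sigma$ be as in (G3) for our seminorm. For a ready pair, $\sigma\le1.5/\eta$, because the absolute value of a standard normal variable has median above $2/3$. A mean and a median differ by at most one standard deviation, so $\mathbb E|\xi|\le2.5/\eta$. By (G3), if $C_1$ is large enough, then $|\hat\mu^{(s)}-f|\le1/6$ except with probability $T^{-3}$. A union bound shows that this inequality holds at every passed pair with the stated probability.

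We deduce (4) by induction on $s$. It holds for $s=0$ because $\Delta\le2=\alpha_0$. If it holds for $s-1$, then

$$|\hat\mu^{(s)}(x)-f(x)|\le\tfrac16\big(\tfrac32\Delta(x)+3\alpha_s\big)=\tfrac14\Delta(x)+\tfrac12\alpha_s .$$

This implies $|\max_{A_t}\hat\mu^{(s)}-\max_{A_t}f|\le\alpha_s/2$. Adding the two bounds gives (4). ∎

**Proof of Theorem 2(a).** Put $n=B^2T$. Failure of Lemma 2 contributes $O(1)$ to the expected regret. Otherwise, a round that passes all levels costs at most $2\alpha_S\le4/\sqrt T$.

If a draw $\xi$ at level $s$ leads to the play $x_t$, then $\eta\xi(x_t)>\hat\Delta^{(s-1)}(x_t)+\alpha_s>0$. On the event of Lemma 2, it follows that

$$\Delta(x_t)\le2\hat\Delta^{(s-1)}(x_t)+4\alpha_s\le4\eta\,\xi(x_t).$$

Fix $s$, and let all $M$ draws of that level be made in every round, whether they are used or not. Apply Lemma 1 with $X_t=x_t$ if round $t$ joins $\Psi^{(s)}$ and $\|x_t\|_{\Sigma^{(s)}}\le1$, and with $X_t=0$ otherwise. Summed over the levels, these rounds cost at most

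$$C\eta SL\sqrt{\ln(2M)TD(n)}\le CL^3\sqrt{TD(n)} .$$

Each remaining round of level $s$ at least doubles $\det(I+\gamma^{-1}\sum_{\tau\in\Psi^{(s)}}x_\tau x_\tau^\intercal)$. Take $V_0,\epsilon_0$ from the proof of Lemma 1. Fischer's inequality for the splitting $V_0\oplus V_0^\perp$ gives, for any $T$ or fewer contexts,

$$\ln\det\Big(I+\gamma^{-1}\sum_\tau x_\tau x_\tau^\intercal\Big)\le\dim V_0\ln(1+n)+n\epsilon_0^2\le CLD(n).\qquad(5)$$

So each level has at most $\min\{T,CLD(n)\}\le C\sqrt{LTD(n)}$ such rounds, and each costs at most 2. ∎

### 4.2 Lower Bounds

There are two obstacles. An adaptive learner may find a few directions that explain a substantial part of the actions. Also, uncertainty about the other actions causes no regret if the learner already knows of a much better one. We handle the first obstacle by thinning $\mathcal X$ until such directions no longer suffice (Lemmas 5 to 7). We handle the second by randomising the size of the decision set (Lemma 8).

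Each construction uses finitely many vectors, and we work in their span. For a finite $\mathcal Y\subseteq\mathbb B$ and $n\ge T$, define

$$\Gamma(\mathcal Y)=\max_\nu\ln\det(I+nM_\nu),\qquad M_\nu=\sum_{x\in\mathcal Y}\nu(x)xx^\intercal,$$

where $\nu$ ranges over distributions on $\mathcal Y$. For a maximiser $\nu$, put

$$\Sigma=(I+nM_\nu)^{-1},\quad\kappa=\operatorname{tr}(I-\Sigma),\quad\rho=\sqrt{\kappa/n},\quad\ell=1+\ln(1+n).$$

Call $\Sigma'$ *reachable* if $\Sigma'=(\Sigma^{-1}+G)^{-1}$ for some $G\succeq0$ with $\operatorname{tr}(\Sigma G)\le\kappa/4$. The next lemma includes a regularised form of the theorem of Kiefer and Wolfowitz (1960).

**Lemma 3** *We have $\|x\|_\Sigma\le\rho$ on $\mathcal Y$, and $\kappa\le\Gamma(\mathcal Y)\le\min\{\ell\kappa,n\}$. In a Gaussian instance with $\theta^*\sim\mathcal N(0,\Sigma/4)$ and decision sets inside $\mathcal Y$, the posterior covariance in every round is $\Sigma'/4$ for some reachable $\Sigma'$.*

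**Proof.** Optimality of $\nu$ gives $n\|x\|_\Sigma^2\le n\operatorname{tr}(\Sigma M_\nu)=\kappa$. For the second claim, apply $\frac u{1+u}\le\ln(1+u)\le\min\{\frac{\ell u}{1+u},u\}$ to the eigenvalues $u$ of $nM_\nu$, whose sum is at most $n$. For the last claim take $G=\frac14\sum_{\tau<t}x_\tau x_\tau^\intercal$. Then $\operatorname{tr}(\Sigma G)\le T\rho^2/4\le\kappa/4$. ∎

Two actions per round suffice for the terms of $D$ with small $p$.

**Lemma 4** *Suppose $\mathcal X$ contains $x_1,\dots,x_m$, each at distance at least $\epsilon$ from the span of its predecessors, and that $16L\le T\epsilon^2\le m$. Then some Gaussian instance with $|A_t|\le2$ forces expected regret at least $cT\epsilon/\sqrt L$.*

**Proof.** Take $\mathcal Y=\{x_1,\dots,x_m\}$ and $n=T$. Using the uniform distribution and adding the points one at a time gives

$$\Gamma(\mathcal Y)\ge m\ln(1+T\epsilon^2/m)\ge T\epsilon^2/2 .$$

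Since $\ell\le2L$, we get $\kappa\ge T\epsilon^2/(4L)\ge4$.

Use the prior of Lemma 3, and offer two independent draws $x,x'$ from $\nu$ in each round. Let $\bar x$ be the mean of $\nu$. Since $T\bar x\bar x^\intercal\preceq TM_\nu\preceq\Sigma^{-1}$, every reachable $\Sigma'$ satisfies $T\|\bar x\|_{\Sigma'}^2\le1$ and

$$T\operatorname{tr}(\Sigma'M_\nu)\ge\kappa-\operatorname{tr}\big((\Sigma-\Sigma')\Sigma^{-1}\big)=\kappa-\operatorname{tr}(\Sigma'G)\ge\tfrac34\kappa .$$

Let $\mu$ and $v$ be the posterior mean and variance of $f(x)-f(x')$. Then

$$\mathbb Ev=\tfrac12\,\mathbb E\operatorname{tr}\big(\Sigma'(M_\nu-\bar x\bar x^\intercal)\big)\ge\frac{3\kappa/4-1}{2T}\ge\frac{\rho^2}4 .$$

As $v\le\rho^2$, we have $v\ge\rho^2/8$ with probability at least $1/8$. Also $\mathbb E\mu^2\le\rho^2$, so $|\mu|>4\rho$ with probability at most $1/16$.

The conditional regret of any choice is at least $\mathbb E_Z(\sqrt vZ-|\mu|)_+$, with $Z$ standard normal. With probability at least $1/16$, this is at least $\rho\,\mathbb E(Z/\sqrt8-4)_+$. The total regret is therefore at least $cT\rho=c\sqrt{T\kappa}$. ∎

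We turn to large $p$. In Lemmas 5 to 8, fix $p<P$, write $\delta=\tilde d_p(T)$, and assume

$$p\ge C_*L^7,\qquad p\delta\ge1,\qquad(6)$$

where $C_*$ is a sufficiently large absolute constant. Set

$$\epsilon=\sqrt{\delta/(2T)},\qquad m=\lceil\delta/2\rceil,\qquad m_0=\max\{m,p\},$$

$$J_1=\lfloor\log_2m_0\rfloor+1,\qquad\beta=\frac1{2\sqrt{J_1}},\qquad q=\frac p{2J_1}.$$

The definition of $\tilde d_p$ gives $d_p(\epsilon)\ge m$. Also $1\le\epsilon^{-2}\le2TP$ and $m_0\le TP$.

The first step extracts *blocks* of contexts, each spread out in its own subspace.

**Lemma 5** *There are non-empty sets $\mathcal S_1,\dots,\mathcal S_b\subseteq\mathcal X$ of size at most $2^p$, mutually orthogonal finite-dimensional subspaces $E_i$, and weights $w_i$ with sum $w$, with the following properties. Write $U_i=E_1\oplus\dots\oplus E_i$ and $U_0=\{0\}$.*

*(i) $m\le w\le2m_0$, and $w_i\ge p/(2\log_2(5/\epsilon))$ for every $i$.*

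*(ii) The projection of $\mathcal S_i$ onto $U_i^\perp$ has diameter at most $\epsilon/2$.*

*(iii) If $\mathcal S'\subseteq\mathcal S_i$ has size at least $2^{-q}|\mathcal S_i|$, and $F\subseteq E_i$ has codimension at most $w_i/2$ in $E_i$, then $\Pi_F\mathcal S'$ has diameter greater than $\beta\epsilon$.*

**Proof.** We add blocks while the total weight is below $m$, maintaining $\dim U_{i-1}<m$. Since $d_p(\epsilon)\ge m$, we can greedily choose a set $\mathcal S$ of $2^p$ contexts whose projections onto $U_{i-1}^\perp$ are more than $\epsilon$ apart. Let $E$ be the span of these projections, and let $u=m_0$.

Suppose that (iii) fails for the triple $(\mathcal S,E,u)$, with witnesses $\mathcal S'$ and $F$. Replace the triple by $(\mathcal S',E\cap F^\perp,u/2)$, and repeat. After any replacement, $\dim E\le u$.

After $j\le J_1$ replacements we have $|\mathcal S|\ge2^{p-jq}\ge2^{p/2}$. The removed subspaces are mutually orthogonal, so the projection of $\mathcal S$ onto their sum has diameter at most $\sqrt{J_1}\beta\epsilon=\epsilon/2$. The projections of the points of $\mathcal S$ onto $E$ are therefore still more than $\epsilon/2$ apart. They lie in the unit ball, so comparing volumes gives

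$$2^{p/2}\le(5/\epsilon)^{\dim E}.\qquad(7)$$

After $J_1$ replacements we would have $\dim E\le u<1$, which contradicts (7). Hence the process stops earlier, and we take the final triple as $(\mathcal S_i,E_i,w_i)$.

Properties (ii) and (iii) hold by construction. If no replacement occurred, then $w_i=m_0\ge p$ and this block is the last. Otherwise $w_i\ge\dim E_i$, which maintains the bound on $\dim U_i$ while the total weight is below $m$. In this case (7) gives the lower bound on $w_i$. Finally, $w<m+m_0$. ∎

From now on take $n=w/\epsilon^2$ in the definition of $\Gamma$. Then $T\le n\le4T^2P^2$, so $\ell\le CL$. Let $J_2=\lceil4\ell^2\rceil$.

For $0\le j\le J_2$, a *$j$-selection* is a set $\mathcal I$ of indices together with subsets $\mathcal S_i'\subseteq\mathcal S_i$ for $i\in\mathcal I$, such that

$$\sum_{i\in\mathcal I}w_i\ge\Big(1-\frac j{2J_2}\Big)w,\qquad|\mathcal S_i'|\ge2^{-jq/J_2}|\mathcal S_i| .$$

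Its *gain* is $\Gamma(\bigcup_{i\in\mathcal I}\mathcal S_i')$. The second step shows that thinning cannot destroy the gain.

**Lemma 6** *Every selection has gain at least $w/(256J_1)$.*

**Proof.** Let $\Gamma,\Sigma,\rho$ belong to the selection. If $\rho>\beta\epsilon/8$, then $\Gamma\ge n\rho^2\ge w\beta^2/64$, as required. So assume $\rho\le\beta\epsilon/8$.

Let $\vartheta\sim\mathcal N(0,\Sigma)$, and let $\Sigma_i$ be its covariance conditional on $\Pi_{U_{i-1}}\vartheta$. This operator vanishes on $U_{i-1}$, and $\Sigma_i\preceq\Sigma\preceq I$. Let $Q_i$ be the compression of $I-\Sigma_i$ to $E_i$. Factorising the determinant by successive Schur complements gives $\det\Sigma\le\prod_i\det(I-Q_i)$. Thus

$$\Gamma=-\ln\det\Sigma\ge\sum_i\operatorname{tr}Q_i.\qquad(8)$$

Fix $i\in\mathcal I$. Let $F\subseteq E_i$ be spanned by the eigenvectors of $Q_i$ with eigenvalue at most $\beta^2$. Since $(I-\Sigma_i)^2\preceq I-\Sigma_i$, the operator $\Pi_F(I-\Sigma_i)$ has norm at most $\beta$.

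For $x,x'\in\mathcal S_i'$, write the projection of $x-x'$ onto $U_{i-1}^\perp$ as $y+z$, with $y\in E_i$ and $z\in U_i^\perp$. Lemma 5(ii) gives $\|z\|\le\epsilon/2$. Also

$$\|\Sigma_i(y+z)\|\le\|x-x'\|_{\Sigma_i}\le2\rho\le\beta\epsilon/4 .$$

Now use the identity

$$(I-Q_i)\Pi_Fy=\Pi_F\Sigma_i(y+z)+\Pi_F(I-\Sigma_i)z .$$

Since $\beta^2\le1/4$, it yields $\frac34\|\Pi_Fy\|\le\beta\epsilon/4+\beta\epsilon/2$. So $\Pi_F\mathcal S_i'$ has diameter at most $\beta\epsilon$.

By Lemma 5(iii), the codimension of $F$ in $E_i$ exceeds $w_i/2$. Hence $\operatorname{tr}Q_i\ge\beta^2w_i/2$. The indices in $\mathcal I$ carry at least half the weight, so (8) gives $\Gamma\ge\beta^2w/4$. ∎

Every selection therefore has $\kappa\ge w/(256J_1\ell)$. Lemma 5(i) gives $b\le CLw/p$. By (6), every selection satisfies

$$b\ell\le\kappa/4,\qquad\rho\ge c\,\epsilon/L.\qquad(9)$$

The third step finds a selection that resists every adaptive design. Given $\Sigma'$, call a selected block $\mathcal S_i'$ *spread* if every ball of radius $\rho/2$ for the norm $\|\cdot\|_{\Sigma'}$ contains less than a fraction $2^{-q/J_2}$ of it.

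**Lemma 7** *There is a selection such that, for every reachable $\Sigma'$, its spread blocks have total weight greater than $w/(2J_2)$.*

**Proof.** Let $\Gamma_j$ be the least gain of a $j$-selection. We have $\Gamma_0\le n$, and $\Gamma_{J_2}>1$ by (9). Since $n(1-\frac1{4\ell})^{J_2}\le ne^{-\ell}<1$, some $j<J_2$ satisfies

$$\Gamma_{j+1}>\Big(1-\frac1{4\ell}\Big)\Gamma_j.\qquad(10)$$

Take a $j$-selection of gain $\Gamma_j$, with its $\Sigma,\kappa,\rho$. Suppose the claim fails for $\Sigma'=(\Sigma^{-1}+G)^{-1}$. Discard the spread blocks. In each other block, keep only the points of one ball showing that it is not spread. The result is a $(j+1)$-selection.

Let $\nu'$ be any distribution on its union, and assign each point to one block containing it. Write $M_{\nu'}=\Omega+\bar M$, where $\Omega$ is the average covariance within blocks and $\bar M$ is the second moment of the block means. Then $\bar M\preceq I$ has rank at most $b$. Each block lies in a ball of radius $\rho/2$, so $n\operatorname{tr}(\Sigma'\Omega)\le\kappa/4$.

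Apply $\ln u\le u-1$ to the eigenvalues of $\Sigma'(I+n\Omega)$ to obtain

$$\begin{aligned}\ln\det(I+nM_{\nu'})&\le b\ln(1+n)+\ln\det(I+n\Omega)\\&\le b\ell-\ln\det\Sigma'+\operatorname{tr}(\Sigma'-I)+n\operatorname{tr}(\Sigma'\Omega).\end{aligned}$$

Here $b\ell\le\kappa/4$ by (9). Reachability gives $-\ln\det\Sigma'\le\Gamma_j+\operatorname{tr}(\Sigma G)\le\Gamma_j+\kappa/4$. Finally, $\Sigma'\preceq\Sigma$ gives $\operatorname{tr}(\Sigma'-I)\le-\kappa$. Hence

$$\Gamma_{j+1}\le\Gamma_j-\kappa/4\le\Big(1-\frac1{4\ell}\Big)\Gamma_j,$$

which contradicts (10). ∎

The fourth step turns the remaining uncertainty into regret.

**Lemma 8** *Under (6), some Gaussian instance forces expected regret at least $cL^{-13/2}\sqrt{Tp\delta}$.*

**Proof.** Take the selection of Lemma 7 and the prior $\mathcal N(0,\Sigma/4)$. Define $J_3$ and $r$ by

$$J_3=\lceil(64J_2/c_0)^2\rceil,\qquad\log_2(2r)=\Big\lfloor\frac q{2J_2J_3}\Big\rfloor .$$

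Since $J_1J_2J_3\le CL^7$, condition (6) gives $r\ge2$ and $\ln r\ge cp/L^7$.

Generate each decision set independently, as follows.

1. Choose $i\in\mathcal I$ with probability proportional to $w_i$.
2. Choose $h$ uniformly from $\{1,\dots,J_3\}$.
3. Draw a list of $(2r)^h$ independent uniform elements of $\mathcal S_i'$, and offer its distinct entries.

The set has at most $2^p\le N$ elements. We may reveal the whole list to the learner.

Fix a round, with posterior $\mathcal N(\hat\theta,\Sigma'/4)$. By Lemma 7, the chosen block is spread with probability at least $1/(2J_2)$. In that case, two given entries are within $\Sigma'$-distance $\rho/2$ with probability below $2^{-q/J_2}\le(2r)^{-2J_3}$. There are fewer than $(2r)^{2J_3}/2$ pairs. So with probability at least $1/(4J_2)$, all entries are more than $\rho/2$ apart.

Let $z_1\ge z_2\ge\cdots$ be the values of $x^\intercal\hat\theta$ along the list. The learner's conditional expected reward is at most $z_1$. The best action has mean reward at least $z_r$ plus the maximum of $x^\intercal(\theta^*-\hat\theta)$ over the top $r$ entries. This maximum always has non-negative conditional mean. When the entries are separated, (G2) applies to it with $\sigma=\rho/4$. The expected regret of the round is therefore at least

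$$\frac{c_0\rho\sqrt{\ln r}}{16J_2}-\mathbb E[z_1-z_r].\qquad(11)$$

For $0\le h\le J_3$, let $\varphi_h$ be the expectation of $z_1$ for a list of length $(2r)^h$. A uniformly random sublist of length $(2r)^{h-1}$ misses all of the top $r-1$ entries with probability at least $1/2$. Hence

$$\varphi_h-\varphi_{h-1}\ge\tfrac12\mathbb E[z_1-z_r\mid h].$$

The list is independent of $(\hat\theta,\theta^*)$, and $\mathbb E\hat\theta=0$, so $\varphi_0=0$. Jensen's inequality, Lemma 3 and (G1) give

$$\varphi_{J_3}\le\frac\rho2\sqrt{2J_3\ln(2r)}\le\rho\sqrt{J_3\ln r}.$$

Averaging over $h$, the differences telescope, and $\mathbb E[z_1-z_r]\le2\rho\sqrt{\ln r/J_3}$. By the choice of $J_3$, this is at most half of the first term in (11). Using (9), each round costs at least

$$\frac{c_0\rho\sqrt{\ln r}}{32J_2}\ge\frac{c\,\epsilon\sqrt p}{L^{13/2}} .$$

Multiply by $T$ and recall that $T\epsilon^2=\delta/2$. ∎

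**Proof of Theorem 1(b).** Write $D=D(T)$. By taking $c$ small, we may assume that $D/L^{14}$ exceeds any fixed constant. Let $p_*=\lceil C_*L^7\rceil$.

Suppose first that the terms with $p<p_*$ contribute at least $D/3$. Then $\delta:=\tilde d_0(T)\ge D/(3p_*)\ge32L$. With $\epsilon^2=\delta/(2T)$ we have $d_0(\epsilon)\ge m:=\lceil\delta/2\rceil$. We can therefore choose $m$ points greedily as in Lemma 4. That lemma gives regret at least $c\sqrt{TD}/L^4$.

Otherwise, the terms with $p_*\le p<P$ contribute at least $D/3$. Since $\sum_{1\le p<P}1/p\le L$, one of them satisfies $p\tilde d_p(T)\ge D/(3L)\ge1$. Lemma 8 then gives regret at least $c\sqrt{TD}/L^7$. ∎

**Proof of Theorem 2(b).** Write $D=D(n)$. Again we may assume that $D/L^{14}$ is large. Put

$$m=\lceil D\rceil,\qquad\epsilon_0^2=\frac D{8nP},\qquad\lambda=\frac1{2\sqrt m}.$$

The hypothesis gives $\lambda^2T\ge nP/8$. Greedily choose up to $m$ contexts, each at distance more than $\epsilon_0$ from the span of its predecessors. Let $W$ be their span, and let $\mathcal X'=\lambda\Pi_W\mathcal X$.

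If $m$ points are found, their images have successive distances at least $\lambda\epsilon_0$, and $T\lambda^2\epsilon_0^2\ge D/64$. So Lemma 4 applies to $\mathcal X'$ with $T\epsilon^2=D/64$.

Otherwise all of $\mathcal X$ lies within $\epsilon_0$ of $W$. Any tube cover of $\Pi_W\mathcal X$ then covers $\mathcal X$ once its radius is increased by $\epsilon_0$. Indicating the context set by a subscript, we get

$$D\le2D_{\Pi_W\mathcal X}(n)+2nP\epsilon_0^2=2D_{\Pi_W\mathcal X}(n)+D/4 .$$

It follows that $D_{\mathcal X'}(T)\ge D_{\Pi_W\mathcal X}(n/8)\ge3D/64$, and we apply Theorem 1(b) to $\mathcal X'$.

In both cases, a Gaussian instance on $\mathcal X'$ forces regret at least $c\sqrt{TD}/L^7$. Its parameter $\theta'$ may be taken in $W$, with covariance at most $I$. Fix a preimage in $\mathcal X$ for each point of $\mathcal X'$, and set $\theta^*=\lambda\theta'$. This gives an equivalent instance on $\mathcal X$.

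We have $\mathbb E\|\theta^*\|^2\le1/4$, and Gaussian concentration gives $\mathbb P(\|\theta^*\|>1)\le e^{-m/2}\le T^{-2}$. Since $R(T)\le2T\|\theta^*\|$, Cauchy-Schwarz shows that this event contributes at most 1 to the expected regret. So for every learner, some $\theta^*$ in the unit ball and some fixed sequence of decision sets give the claimed regret. ∎

If decision sets may depend on past observations, the prior with covariance $k$ is itself hard, up to the information-gain term.

**Proposition 1** *Let $f$ have covariance $k$. There is a rule for choosing $A_t$ from past observations under which every learner satisfies*

$$\mathbb ER(T)\ge cL^{-7}\sqrt{TD(T)}-\sqrt{T(1+\tilde d_0(T))}.$$

**Proof.** For small $c$, the claim is vacuous unless the second case in the proof of Theorem 1(b) occurs. Let $\mathcal Y$ be the union of the selection from Lemma 7, and offer only points of $\mathcal Y$. The posterior covariance then dominates $\Sigma'/4$ for some reachable $\Sigma'$.

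In each round, choose a spread block and a maximal subset of it whose points are more than $\rho/2$ apart for $\|\cdot\|_{\Sigma'}$. This subset has at least $2^{q/J_2}$ points.

By Jensen's inequality, (G1) and Markov's inequality, with probability at least $1/2$ the posterior mean is bounded on $\mathcal Y$ by $2\sqrt{2\ln(2|\mathcal Y|)}$ in absolute value. Its range is then covered by $e^{CL}$ intervals of length $\rho$. Offer the points of the subset whose posterior means fall in the most populated interval. By (6), there are at least $2^{q/(2J_2)}$ of them.

By (G2), the conditional regret is then at least $c\rho\sqrt{q/J_2}-\rho$. By (6) and (9), this is at least $c\epsilon\sqrt p/L^{5/2}$. Sum over the rounds and use $p\delta\ge D(T)/(3L)$. ∎

### 4.3 Relationship with the Information Gain

Let $\gamma_T=\sup\frac12\ln\det(I+\sum_{t\le T}x_tx_t^\intercal)$, where the supremum is over $x_1,\dots,x_T\in\mathcal X$. Then

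$$\tilde d_0(T)/8\le2\gamma_T\le(\tilde d_0(T)+1)\ln(1+T).$$

The right inequality follows from the first inequality in (5). For the left one, take the $m$ greedy points from the first case of the proof of Theorem 1(b), and repeat each $\lfloor T/m\rfloor$ times. This gives $2\gamma_T\ge m\ln(1+T\epsilon^2/(2m))\ge T\epsilon^2/4$.

The information gain thus measures only the initial height of the curve $p\mapsto\tilde d_p$. In particular $D(T)\le1+16P\gamma_T$, which recovers the $\tilde O(\sqrt{T\gamma_T\log N})$ bound. In dimension $d$, covering the ball gives $\tilde d_p(n)\le\min\{d,9n4^{-p/d}\}$, which recovers $\tilde O(d\sqrt T)$.

For symmetric context sets the curve is easy to bound from below.

**Lemma 9** *Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^m$, invariant under a compact group of orthogonal maps that acts irreducibly. Let $\omega=\mathbb E\max_{x\in\mathcal X}x^\intercal g$, with $g$ standard normal. Then $\tilde d_p(n)\ge m/2$ whenever $p\le\omega^2/32$ and $n\ge8m^2/\omega^2$.*

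**Proof.** Suppose that $2^p$ tubes with radius $\epsilon$ and direction $V$ cover $\mathcal X$, where $\dim V\le m/2$. Let $\Pi=\Pi_{V^\perp}$.

The function $Q\mapsto\mathbb E\max_xx^\intercal Qg$ is convex and invariant under conjugation by the group. By irreducibility, the average of the conjugates of $\Pi$ is $(\operatorname{tr}\Pi/m)I$. So the value of this function at $\Pi$ is at least $\omega/2$.

On the other hand, $\Pi\mathcal X$ is covered by $2^p$ balls of radius $\epsilon$ with centres in the unit ball. By (G1), the value at $\Pi$ is at most $\sqrt{2p}+\epsilon\sqrt m$. Hence $\epsilon\ge\omega/(4\sqrt m)$, and $n\epsilon^2\ge m/2$. ∎

We can now settle the examples of the introduction.

**Corollary 2** *(a) Fix a degree $r$, and consider the kernel $((1+u^\intercal u')/2)^r$ on the unit sphere of $\mathbb R^d$, where $d\ge r$. For $T\ge C_rd^{3r+1}$, with constants depending only on $r$,*

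$$R^*(T)+\sqrt T=\tilde\Theta\Big(\sqrt{T\,d^r\min\{d,\log N\}}\Big).$$

*(b) Let $\mathcal X=\{(e_i,v)/\sqrt2:i\le K,\ v\in\mathbb R^m,\ \|v\|\le1\}$, where $e_1,\dots,e_K$ are orthonormal. For $T\ge C(K+m)^4$,*

$$R^*(T)+\sqrt T=\tilde\Theta\Big(\sqrt{T\big(K+m\min\{m,\log N\}\big)}\Big).$$

**Proof.** (a) The feature map is $\sqrt r$-Lipschitz, and its dimension is at most $(d+1)^r$. So $\tilde d_p(n)\le\min\{(d+1)^r,9rn4^{-p/d}\}$, and Theorem 2(a) gives the upper bound.

For the lower bound, let $d'=\lfloor d/r\rfloor$. Restrict to inputs $(u_1,\dots,u_r,0)/\sqrt r$ with unit vectors $u_i\in\mathbb R^{d'}$. Project the features onto the monomials containing one variable from each $u_i$. The image is a positive multiple, depending only on $r$, of $\{u_1\otimes\dots\otimes u_r\}$.

The group $O(d')^r$ acts irreducibly on this tensor space. Varying $u_1$ alone shows that $\omega\ge c\sqrt{d'}$. Lemma 9 therefore gives $D(n)\ge c_rd^r\min\{d,P\}$ for some $n$ of order $d^{2r-1}$. Since $R^*$ is non-decreasing in $N$, we may assume $P\le d$. Then $nPD(n)\le C_rd^{3r+1}$, and Theorem 2(b) applies.

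(b) Always $\tilde d_p\le K+m$. For $p\ge p_0:=\lceil\log_2K\rceil$, covering each item separately gives $\tilde d_p(n)\le\min\{m,9n4^{-(p-p_0)/m}\}$. This proves the upper bound.

Conversely, suppose the vectors $e_i/\sqrt2$ lie in one tube of dimension $j$ and radius $\epsilon$. Summing their squared distances to the span of its axis gives $2K\epsilon^2\ge K-j-1$. So $\tilde d_0(n)\ge K-1$ for $n\ge2K$. Lemma 9, applied to the second component, gives $D(n)\ge cm\min\{m,P\}$ for $n\ge Cm$. Assume $P\le m$ as before, and apply Theorem 2(b) with $n=C(K+m)$. ∎

## 5 Conclusion

The effective area records how quickly the dimension of a context set falls as the set is split into pieces. For every kernel and every number of actions, it determines the worst-case Bayesian regret over dominated Gaussian priors, up to logarithmic factors and an additive $\sqrt T$. Thompson sampling attains this rate, and i.i.d. decision sets are already as hard as adaptive ones. For rewards of bounded norm, the same quantity determines which $\sqrt T$ regret bounds are achievable, and one algorithm achieves them all.

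We have not optimised the powers of $L$. Two problems remain outside these results: the exact frequentist rate when $D(n)$ grows polynomially, and the regret on a single action set that never changes.
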